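# One-Hop Periodic Feedback Approximates Centralized Safety Filters with Polynomial Gain on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters for dynamically coupled networks are usually computed by negotiation between neighbors. We prove that the plant itself can carry out this computation. We consider connected networks of $n$ control-affine nodes with bounded degree, bounded inputs, known and uniformly Lipschitz dynamics, a common clock, and an output of relative degree one at every node.

Suppose the barrier conditions are jointly feasible with margin $\gamma$. Then a memoryless periodic feedback, in which each node measures only itself and its neighbors, reproduces the network-wide minimum-intervention filter to within $\varepsilon$ in time average. Every trajectory that starts with barrier values at least $\varepsilon$ stays safe, and no messages are sent. The gain and the inverse noise tolerance are polynomial in $n/(\gamma\varepsilon)$.

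We also approximate an arbitrary 1-Lipschitz centralized law using sensors with $O(n\log(1/\varepsilon))$ bits. We show that this order is optimal and that the clock cannot in general be removed. We apply the results to a networked susceptible-infected-susceptible (SIS) model.

## 1 Introduction

A node with limited actuation in a coupled network may be unable to stay safe without help. Its neighbors can provide that help, but doing so affects their own safety and that of their other neighbors. The least intrusive safe input therefore solves an optimization problem over the whole network. A basic question is what the nodes must exchange and store in order to apply this input.

Butler and Paré [1] posed the decentralized safety problem for such networks and introduced collaborative control barrier functions. Their nodes exchange requests and adjustments, and their analysis assumes that the requests are weakly non-interfering. Later work treats negotiation on trees [2]. It also uses distributed optimization [3], in which auxiliary variables are stored and transmitted [4, 5]. Dall'Anese [6] avoids coordination with a local dynamic filter, in a setting where the optimization problem separates across nodes. Nguyen et al. [7] let agents infer constraints from one another's filtered actions.

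It is classical that control actions can carry information [8, 9]. For strongly connected linear plants, periodic gains remove fixed modes [10], and periodic controllers with memory approach centralized performance [11, 12]. Michalowsky, Gharesifard and Ebenbauer [13] generate nonlocal saddle-point dynamics from Lie brackets of local vector fields, using integrator agents with unrestricted inputs. Oblivious mobile robots can store data in their positions [14]. Our construction belongs to this tradition. Safety, however, requires that hard input bounds be respected under nonlinear drift and that no initial state be exceptional. Scalability also rules out a precision that grows exponentially with the network.

In this work, we meet these requirements together for connected networks with a common clock that satisfy Assumptions 1 and 2.

- Every law defined by a local, strongly monotone equation is approximated by memoryless one-hop feedback at polynomial gain (Theorem 1).
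- Under strict joint feasibility, this includes the centralized safety filter. No non-interference condition is needed (Theorem 2).
- Every Lipschitz periodic law is approximated, at a gain exponential in $n$ (Theorem 3). Within this class of laws, robust safety is attainable by one-hop feedback exactly when it is attainable centrally (Corollary 1).
- The numbers of sensor bits given by Theorems 1 and 3 are of optimal order in the worst case, and a clock is necessary (Theorem 4).

The exponents depend on the degree bound and are very large. The results determine what is possible and how it scales, and are not tuning rules.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\|\cdot\|$ for the Euclidean norm, and $|I|$ for the length of an interval. Lipschitz constants refer to the maximum norm. The Lie derivative of $h$ along $f$ is $\mathcal L_fh$, and $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$. A function given on a box is extended by projecting its argument onto the box.

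**Definition 1.** A function $e$ of time is *$\rho$-small* if $\int_I|e|\le\rho(|I|+1)$ for every bounded interval $I$ in its domain. It is *weakly $\rho$-small* if $|\int_Ie|\le\rho(|I|+1)$ for every such $I$.

### 2.2 Networked Dynamic System Model

Let $\mathcal G$ be a connected undirected graph on $[n]$, with $n\ge2$ and neighbor sets $\mathcal N_i$. For directed coupling, $\mathcal N_i$ contains both the incoming and the outgoing neighbors. With $\mathbf x_i=(x_i,x_{\mathcal N_i})$, the dynamics are

$$\dot x_i=f_i(\mathbf x_i)+g_i(x_i)u_i+d_i,\qquad u_i\in\mathcal U_i, \tag{1}$$

where $d_i$ is a disturbance. We work on a product $\mathcal X=\prod_i\mathcal X_i$ of compact boxes and write $\mathcal U=\prod_i\mathcal U_i$. Fix an integer $K\ge2$.

**Assumption 1.** The degrees and the dimensions of $x_i$ and $u_i$ are at most $K$. Each $\mathcal U_i$ is compact and convex, and the points of $\mathcal X_i$ and $\mathcal U_i$ have norm at most $K$. On $\mathcal X$, the maps $f_i$ and $g_i$ are bounded by $K$ and $K$-Lipschitz.

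**Assumption 2.** Each node has an output $\xi_i:\mathcal X_i\to\mathbb R$ whose gradient is bounded by $K$ and $K$-Lipschitz, and $K$-Lipschitz maps $u_i^\pm:\mathcal X_i\to\mathcal U_i$, such that

$$b_i:=\mathcal L_{g_i}\xi_i\,(u_i^+-u_i^-)\ge 1/K .$$

For a given network, Assumption 2 holds with some $K$ if each $\mathcal U_i$ has interior and some smooth $\xi_i$ has $\mathcal L_{g_i}\xi_i\ne0$ on $\mathcal X_i$. The input need not be strong enough to cancel the drift.

A *motion* is a solution of (1) in $\mathcal X$, on any time interval, with measurable $u\in\mathcal U$ and $|d|\le1$. Its speed is bounded in terms of $K$. A *law* is a Lipschitz map $k:\mathbb R\times\mathcal X\to\mathcal U$ of period one in time, which includes the time-invariant case. A law is *one-hop* if each $k_i$ depends only on $(t,\mathbf x_i)$.

### 2.3 Safety Definitions

Node $i$ must remain in a closed set $\mathcal C_i\subseteq\mathcal X_i$, and we write $\mathcal C=\prod_i\mathcal C_i$.

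**Definition 2.** A law $k$ is *robustly safe from* $\mathcal S_0\subseteq\mathcal C$ if, for some $\rho>0$, every solution of (1) with $x(0)\in\mathcal S_0$, $u=k(t,x)$ and $|d|\le\rho$ stays at distance at least $\rho$ from the complement of $\mathcal C$.

To define a safety filter, let each node $i$ have at most $K$ barrier functions $\psi(\mathbf x_i)$. Examples are its own constraint function and the collaborative barrier of [3]. We write $\dot\psi(x,u)$ for the derivative along (1) with $d=0$. It is affine in the inputs of $i$ and its neighbors. The next assumption is needed only for Theorem 2.

**Assumption 3.** The functions $\psi$, their gradients, and nominal inputs $u_i^{\rm nom}(\mathbf x_i)$ are bounded by $K$ and $K$-Lipschitz. The set $\mathcal S=\{x\in\mathcal X:\text{all }\psi\ge0\}$ lies in $\mathcal C\cap\operatorname{Int}\mathcal X$. There are $\alpha\in(0,K]$ and $\gamma\in(0,1]$ such that, for each $x\in\mathcal S$, some $u\in\mathcal U$ satisfies $\dot\psi(x,u)+\alpha\psi(x)\ge2\gamma$ for all $\psi$.

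The *centralized safety filter* on $\mathcal S$ is

$$k^s(x)=\arg\min_{u\in\mathcal U}\ \tfrac12\|u-u^{\rm nom}(x)\|^2\quad\text{s.t.}\quad\dot\psi(x,u)+\alpha\psi(x)\ge\gamma\ \text{ for all }\psi. \tag{2}$$

### 2.4 Problem Statement

**Definition 3.** A motion *$\rho$-follows* $k$ if $|d|\le\rho$ and $u-k(t,x)$ is $\rho$-small. A law $\kappa$ *emulates $k$ with accuracy $\varepsilon$ and cost $Q\ge1/\varepsilon$* if $\kappa$ is $Q$-Lipschitz and every motion that $(1/Q)$-follows $\kappa$ also $\varepsilon$-follows $k$.

Our goal is to emulate centralized laws by one-hop laws at low cost. The definition covers every initial state and every horizon. It also covers noise, since sensor and clock errors of size $Q^{-2}$ change $\kappa$ by at most $1/Q$. Thus sensors with $O(\log Q)$ bits suffice.

Emulations compose. If $\kappa'$ emulates $\kappa$ with accuracy $1/Q$, then it emulates $k$ with accuracy $\varepsilon$.

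In each construction below, $P\ge2$ bounds $n$, $1/\varepsilon$, and the bounds and Lipschitz constants of the data. A quantity is *polynomial* if it is at most $P^C$. The constant $C$ may change from line to line, and depends only on $K$ and on a locality parameter $r$ where one appears. If each of a sequence of constructions has polynomial cost and produces data with polynomial constants, so does their composition, provided its length is bounded in terms of $K$ and $r$.

## 3 Signaling in Networked Dynamic Systems

In this section, we show how a node can display a number through its output, and how a set of nodes can solve an equation through theirs. A memoryless law has no state to initialize, so both mechanisms must work from every initial condition.

For $1/\delta\in\mathbb N$, define

$$\Lambda(t)=\{\delta^3jt+\delta^7z:\ j,z\in\mathbb Z,\ |j|\le\delta^{-4}\},$$

$$B(t,\xi,y)=\operatorname{sat}\big(2-\delta^{-14}\operatorname{dist}(\xi-\delta^{13}y,\Lambda(t))\big),\qquad R(t,\xi)=\operatorname{sat}\big(\delta^{-13}\operatorname{dist}(\xi,\Lambda(t))\big).$$

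Both functions have period one in $t$ and Lipschitz constants polynomial in $1/\delta$. The function $B$ is a weak brake that acts in thin strips of many slopes, and $R$ reads the offset of these strips.

**Lemma 1.** *Let $\delta\le1/(20P)$. Let $V,b,y$ be $P$-Lipschitz functions of time with $|V|\le P$, $1/P\le b\le P$ and $0\le y\le1$. If*

$$\dot\xi=V-\delta\,b\,B(t,\xi,y)+e$$

*and $e$ is $\delta^{15}$-small, then $R(t,\xi)-y$ is $4\delta$-small.*

*Proof.* Take an interval $J$ of length $\delta^4$, and let $V_0,b_0$ be the values at its start. On $J$, the function $\zeta=\xi-\delta^{13}y$ satisfies

$$\dot\zeta=V_0-\delta b_0+\delta b_0(1-B)+e+e_1,\qquad|e_1|\le3P\delta^4\le\delta^3 . \tag{3}$$

Choose $c\in\delta^3\mathbb Z$ with $\delta^3\le c-(V_0-\delta b_0)\le2\delta^3$. Since $|c|\le1/\delta$, it is one of the slopes in $\Lambda$.

While $\zeta-ct$ lies in a band $[\delta^7z,\delta^7z+\delta^{14}]$, we have $B=1$, so its derivative is at most $|e|$. As $\int_J|e|\le2\delta^{15}<\delta^{14}$, it cannot cross such a band upward. It therefore increases by at most $2\delta^7$ over $J$. Integrating (3) gives $\delta b_0\int_J(1-B)\le6\delta^7$, and hence $\int_J(1-B)\le\delta|J|$. Dividing any interval into such pieces and a remainder shows that $1-B$ is $\delta$-small.

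Call $t$ *crowded* if $\operatorname{dist}(\delta^3jt,\delta^7\mathbb Z)\le4\delta^{13}$ for some $1\le j\le2\delta^{-4}$. The crowded times form a set of period $\delta^4$ and density at most $16\delta^2$, so their indicator is $\delta$-small.

At other times, the points of $\Lambda(t)$ are more than $4\delta^{13}$ apart. If also $B>0$, then $\xi$ differs from one of them by $\delta^{13}(y+\vartheta)$ with $|\vartheta|<2\delta$. That point is the nearest one, so $|R-y|\le2\delta$. In all cases,

$$|R-y|\le2\delta+(1-B)+\mathbf 1_{\rm crowded}. \qquad\square$$

We next keep track of what each node uses. A *signal assignment* $s$ gives node $i$ a list $s_i(t,x)$ of at most $r$ bounded Lipschitz scalar functions of period one in $t$. This list includes the coordinates of $\mathbf x_i$. The other signals may depend on the whole state. A law is *$(s,r)$-local* if

$$k_i=\varphi_i\big(t,(s_j)_{\operatorname{dist}(i,j)\le r}\big),$$

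with $\varphi_i$ Lipschitz, periodic and $\mathcal U_i$-valued. It is *$s$-private* if $k_i=\varphi_i(t,s_i)$.

**Lemma 2.** *Under Assumptions 1 and 2, every $(s,r)$-local law is emulated by an $s$-private law, with polynomial cost and polynomial constants.*

*Proof.* Fix a set of source nodes at pairwise distance greater than $2r$. For each source $a$, fix one signal $y_a$ from its list, rescaled to $[0,1]$. Suppose $y_a$ is used only within distance $m\ge1$ of $a$, as holds initially with $m=r$.

Each node $j$ at distance $m-1$ from $a$ changes its law to

$$(1-\delta)k_j+\delta u_j^+-\delta B(t,\xi_j,y_a)(u_j^+-u_j^-).$$

This is a convex combination of points of $\mathcal U_j$. Each node at distance $m$ replaces its argument $y_a$ by $R(t,\xi_j)$, for one such neighbor $j$. No node has both roles.

On a motion that $\delta^{16}$-follows the new law, $\xi_j$ satisfies the equation of Lemma 1 with $b=b_j$ and

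$$V=\mathcal L_{f_j}\xi_j+\mathcal L_{g_j}\xi_j\big((1-\delta)k_j+\delta u_j^+\big).$$

Along any motion, $V$, $b$ and $y_a$ have polynomial constants that do not depend on $\delta$. For small $\delta$, the motion therefore $P^C\delta$-follows the old law, and an inverse-polynomial $\delta$ gives accuracy $\varepsilon$.

Now $y_a$ is used only within distance $m-1$. The only other arguments added are one-hop states. After $r$ steps, only $a$ uses $y_a$. Greedy coloring partitions the nodes into a bounded number of source sets, and we repeat the construction for each set and each position in the lists. $\square$

**Definition 4.** A *monotone equation with constant $L$* is a map $T(p,\lambda)\in\mathbb R^D$, with $\lambda\in\mathbb R^D$, such that

$$|T(p,0)|\le L,\qquad \big(T(p,\lambda)-T(p,\tilde\lambda)\big)\cdot(\lambda-\tilde\lambda)\ge|\lambda-\tilde\lambda|^2/L,$$

$$|T(p,\lambda)-T(\tilde p,\tilde\lambda)|\le L|\lambda-\tilde\lambda|+L(1+|\lambda|)|p-\tilde p| .$$

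The parameter $p$ is $(t,x)$ or $(t,s)$, and $T$ has period one in $t$.

A continuous strongly monotone map of $\mathbb R^D$ has a unique zero $\lambda^*(p)$, and

$$|\lambda-\lambda^*(p)|\le DL\,|T(p,\lambda)| . \tag{4}$$

Taking $\lambda=0$ and $\lambda=\lambda^*(\tilde p)$ shows that $\lambda^*$ is bounded and Lipschitz, with constants polynomial in $D$ and $L$.

We will store each unknown as $A\sin\theta$, where $\theta$ is a fine-scale phase of an output, and move the phases in the direction $-T(A\sin\theta)$. The chain-rule factor $\cos\theta$ is deliberately omitted. As a result, every equilibrium encodes the correct solution, including the unstable ones. The proof adapts the integral-type Lyapunov functions used for coupled oscillators and Persidskii systems [15, 16].

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $k$ be a law, and let $T(t,x,\lambda)$ be a monotone equation with constant at most $P$ and one scalar unknown for each node in a set $\mathcal H$ of hosts. Then there are an inverse-polynomial $\rho>0$ and, for each $a\in\mathcal H$,*

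- *a scalar function $\ell_a$ of $(t,\mathbf x_a,k_a(t,x))$, and*
- *a $\mathcal U_a$-valued function $\kappa_a$ of $(t,\mathbf x_a,k_a(t,x))$ and a scalar $v_a$, with $|\kappa_a-k_a|\le\varepsilon$,*

*all periodic, with polynomial bounds and Lipschitz constants, such that the following holds. Consider a motion with $|d|\le\rho$ on which each $u_a-\kappa_a$ is $\rho$-small, where $v_a(t)-T_a(t,x,\ell)$ is bounded by $P$ and weakly $\rho$-small. Then $\ell-\lambda^*(t,x)$ is $\varepsilon$-small.*

*Proof.* **Step 1: a Lyapunov function.** Choose a polynomial $P_1\ge1$ such that, in the Euclidean norm, $T$ is $P_1$-Lipschitz and $(1/P_1)$-strongly monotone in $\lambda$, and $\|\lambda^*\|\le P_1$. Fix a smooth $2\pi$-periodic function $E$ with $E'(\theta)=1$ whenever $|\sin\theta|\le1/2$. Put $c_E=\max|1-E'|\ge1$, $A=8c_EP_1^3$, and

$$H=-\sum_{a\in\mathcal H}\big(A\cos\theta_a+\lambda_a^*E(\theta_a)\big),\qquad\Delta=A\sin\theta-\lambda^* .$$

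Then $\partial H/\partial\theta_a=\Delta_a+\lambda_a^*(1-E'(\theta_a))$. The last term vanishes unless $|\Delta_a|\ge A/4$, so its magnitude is at most $|\Delta_a|/(2P_1^2)$. For every $\theta$, therefore,

$$\nabla_\theta H\cdot T(t,x,A\sin\theta)\ge\frac{\|\Delta\|^2}{P_1}-\frac{\|\Delta\|}{2P_1^2}\,P_1\|\Delta\|=\frac{\|\Delta\|^2}{2P_1}. \tag{5}$$

**Step 2: the host law.** Let $1/\delta$ be a sufficiently large integer of polynomial size, and let $\tau=\delta^4$. The constants $C$ below do not depend on this choice. Put

$$\bar k_a=(1-\delta)k_a+\tfrac\delta2(u_a^++u_a^-),\qquad V_a=\mathcal L_{f_a}\xi_a+\mathcal L_{g_a}\xi_a\,\bar k_a .$$

We measure the phase in a frame whose velocity $c_a$ is a rounding of $V_a$:

$$w_a=\frac{V_a}{\delta^2}+\frac t\tau,\qquad c_a=\delta^2\big(\lfloor w_a\rfloor-\lfloor t/\tau\rfloor\big),\qquad \theta_a=\frac{\xi_a-c_a\,(t-\tau\lfloor t/\tau\rfloor)}{\delta^9}.$$

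Note that $|c_a-V_a|\le\delta^2$. With $\chi_a=\min\{1,\operatorname{dist}(w_a,\mathbb Z)/\delta,\operatorname{dist}(t/\tau,\mathbb Z)/\delta\}$, define

$$\ell_a=A\chi_a\sin\theta_a,\qquad\kappa_a=\bar k_a+\frac{\chi_a(c_a-V_a)-\delta^3v_a}{b_a}\,(u_a^+-u_a^-).$$

Here $v_a$ is clipped to $[-1/\delta,1/\delta]$. The clipping is inactive under the hypotheses, because $|T(t,x,\ell)|\le P^C$.

The fraction has magnitude at most $2K\delta^2\le\delta/2$, so $\kappa_a\in\mathcal U_a$ and $|\kappa_a-k_a|\le2K\delta$. The floors jump only where $\chi_a=0$. Hence $\ell_a$ and $\kappa_a$ are Lipschitz with polynomial constants, and they have period one. Set $\rho=\delta^{18}$.

**Step 3: the estimate.** Fix an interval $I$. Along a motion, $V_a$ is $(1/\delta)$-Lipschitz. Each $w_a$, as well as $t/\tau$, therefore increases at a rate in $[1/(2\tau),2/\tau]$. Each is within $\delta$ of an integer on at most $2|I|/\tau+2$ subintervals of $I$, of length at most $4\delta\tau$ each. After removing a set of measure at most $16n\delta(|I|+1)$, we are left with at most $5n(|I|+1)/\tau$ intervals $J$ on which every $\chi_a$ equals one.

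On such an interval, the frames are constant, $\ell=A\sin\theta$, and

$$\dot\theta=-\delta^{-6}T(t,x,A\sin\theta)+\delta^{-9}e,$$

where $e$ is weakly $C\rho$-small. Along the motion, $\nabla_\theta H$ is bounded by $P^C$ and is $P^C\delta^{-9}$-Lipschitz. Integration by parts on pieces of length at most one gives

$$\Big|\int_J\nabla_\theta H\cdot\delta^{-9}e\Big|\le P^C(|J|+1).$$

Both $H$ and its rate of change through $\lambda^*$ are bounded by $P^C$. Integrating $\dot H$ and using (5), we obtain $\int_J\|\Delta\|^2\le P^C\delta^6(|J|+1)$.

The sum over all $J$ is at most $P^C\delta^2(|I|+1)$. We apply the Cauchy–Schwarz inequality there, and the bound $|\ell-\lambda^*|\le P^C$ on the removed set. This gives $\int_I|\ell-\lambda^*|\le P^C\delta(|I|+1)$, which proves the claim. $\square$

## 4 Collaborative Safety Without Messages

Suppose each node $i$ owns a vector $\lambda_i$ of at most $r$ unknowns. A monotone equation is *$r$-local* if the corresponding components $T_i$ depend only on $t$ and on the signals and unknowns within distance $r$ of $i$. The solution $\lambda_i^*$ generally depends on the entire network. In this section, we remove it from the arguments of a law.

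### 4.1 Algorithm Construction

Two difficulties prevent a direct use of Lemma 3.

First, the frame of a host depends on its old law, so a host cannot use the phases being computed to replace its own arguments. We therefore two-color a spanning tree of $\mathcal G$, obtaining classes $\mathcal A$ and $\mathcal B$ such that every node has a neighbor in the other class. Each class will compute for the other.

Second, there may be more unknowns than hosts. We partition the unknowns into at most $r(K^2+1)$ *blocks*, so that distinct unknowns in a block belong to nodes at distance at least three. We then treat one block at a time.

Write $\lambda=(\lambda',\lambda'')$ and $T=(T',T'')$, where $\lambda'$ is the first block. Let $\mu(p,\lambda')$ be the zero of $T''(p,\lambda',\cdot)$, and define the reduced equation

$$\bar T(p,\lambda')=T'\big(p,\lambda',\mu(p,\lambda')\big).$$

By (4) applied to $T''$, we have $|\mu|\le P^C(1+|\lambda'|)$, and $\mu$ satisfies the last estimate of Definition 4 with a polynomial constant. Since $T''$ vanishes on the graph of $\mu$, strong monotonicity of $T$ on that graph gives strong monotonicity of $\bar T$. Thus $\bar T$ is a monotone equation with polynomial constant, and its zero is the first block of $\lambda^*$.

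The following procedure is run offline. Each replacement is made with accuracy equal to the reciprocal of the preceding cost.

**Algorithm 1: Eliminate$(k,s,T)$**

*Inputs:* an equation $T$ that is local with respect to $s$, and a law $k$ that is local with respect to the lists $(s_i,\lambda_i^*)$.

1. Use Lemma 2 to bring the law to the form $k_i=\varphi_i(t,s_i,\lambda_i^*)$. If $T$ has no unknowns, return it.
2. For (computing class, receiving class) $=(\mathcal A,\mathcal B)$ and then $(\mathcal B,\mathcal A)$:
   - (a) Give each unknown of the first block a host in the computing class, within distance one of its owner. Change the host laws by Lemma 3, applied to $\bar T$ with $v=\bar T(t,x,\ell)$.
   - (b) In the receiving class, replace $\lambda_i^*$ by the corresponding part of $\hat\lambda=(\ell,\mu(t,x,\ell))$.
   - (c) Form $\tilde s_i$ from $s_i$ by appending $\ell_i$ at hosts. In the first pass, also append $\lambda_i^*$ at nodes of $\mathcal A$.
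   - (d) Replace $k$ by Eliminate$\big(k,\tilde s,T''(\,\cdot\,,\ell,\,\cdot\,)\big)$.
3. Return $k$.

### 4.2 Algorithm Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $L\ge1$ and $\varepsilon\in(0,1)$. Let $T$ be a monotone equation with constant $L$ that is $r$-local with respect to $s_i=\mathbf x_i$. Let $k_i=\varphi_i(t,\mathbf x_i,\lambda_i^*(t,x))$ be a law with each $\varphi_i$ periodic, $\mathcal U_i$-valued and $L$-Lipschitz. Then a one-hop law emulates $k$ with accuracy $\varepsilon$ and cost at most $(nL/\varepsilon)^C$, where $C$ depends only on $K$ and $r$.*

*Proof.* We show, for arbitrary signals and locality parameter, that Algorithm 1 returns an $s$-private law that emulates $k$ with polynomial cost and constants. We use induction on the number of blocks. With no blocks, this is Lemma 2.

Consider the first pass. The hosts in (a) are distinct, because their unknowns belong to nodes at distance at least three. On a motion that follows the law produced by (a) and (b) closely enough, Lemma 3 makes the error of $\ell$ as small as any prescribed inverse polynomial. The same then holds for $\hat\lambda-\lambda^*$, since $\mu$ is Lipschitz in $\lambda'$. The host laws stay uniformly close to the old ones, and the $\varphi_i$ are Lipschitz. Hence (a) and (b) together form an emulation of polynomial cost.

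The equation $T''(\cdot,\ell,\cdot)$ has one block fewer and a polynomial constant. It is local with respect to $\tilde s$, with radius $r+1$, and its zero is $\mu(t,x,\ell)$. The new law uses only this zero and $\tilde s$, within radius $r+2$. By induction, (d) returns an $\tilde s$-private law.

At a host $a$, the signal $\ell_a$ is a Lipschitz function of $(t,s_a,\lambda_a^*)$. After the first pass, the nodes of $\mathcal B$ therefore use only $(t,s_i)$, and those of $\mathcal A$ use only $(t,s_i,\lambda_i^*)$.

The same argument applies to the second pass, which removes $\lambda_i^*$ from $\mathcal A$. The hosts now lie in $\mathcal B$, so their signals $\ell_a$ are functions of $(t,s_a)$ alone. The returned law is thus $s$-private.

The depth of the recursion, the number of replacements, the radii and the list lengths are all bounded in terms of $K$ and $r$. The total cost is therefore polynomial. For $s_i=\mathbf x_i$, an $s$-private law is one-hop. $\square$

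We can now state the main safety result.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$. There is a $Q$-Lipschitz one-hop law $\kappa$, with*

$$Q\le\big(n/(\gamma\varepsilon)\big)^{C}$$

*and $C$ depending only on $K$, that has the following property. Suppose a solution of (1) starts with all $\psi\ge\varepsilon$ and $(1/Q)$-follows $\kappa$ while it remains in $\mathcal X$. Then it remains in $\mathcal S$ for all time, and $u-k^s(x)$ is $\varepsilon$-small.*

*Proof.* Put $P=n/(\gamma\varepsilon)$. Let $\Pi$ be the Euclidean projection onto $\mathcal U$, which acts node by node, and let $J(u)=\frac12\|u-u^{\rm nom}(x)\|^2$. For $x\in\mathcal X$ and $\beta\ge1$, let $u_\beta(x)$ be the unconstrained minimizer of

$$J(u)+\frac\beta2\|u-\Pi u\|^2+\frac\beta2\sum_\psi\max\{0,\gamma-\dot\psi(x,u)-\alpha\psi(x)\}^2 .$$

The gradient in $u$ is a local monotone equation with constant at most $\beta P^C$ and locality parameter bounded in terms of $K$.

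For $x\in\mathcal S$, the minimum is at most $J(k^s)\le P^C$. Hence $\Pi u_\beta$ is within $P^C\beta^{-1/2}$ of $u_\beta$ and violates the constraints of (2) by at most $P^C\beta^{-1/2}$. Mixing it with the strictly feasible input of Assumption 3 gives a feasible $\tilde u$ within $P^C\beta^{-1/2}$ of $u_\beta$. By strong convexity,

$$\tfrac12\|\tilde u-k^s\|^2\le J(\tilde u)-J(k^s)\le J(\tilde u)-J(u_\beta)\le P^C\beta^{-1/2}.$$

For any inverse-polynomial $\varepsilon'$, a polynomial $\beta$ therefore gives $|\Pi u_\beta-k^s|\le\varepsilon'$ on $\mathcal S$. By Theorem 1, let $\kappa$ emulate $\Pi u_\beta$ with accuracy $\varepsilon'$.

While the solution is in $\mathcal S$, the difference $u-k^s$ is $2\varepsilon'$-small. Thus

$$\tfrac{d}{dt}\psi\ge-\alpha\psi+\gamma-e,$$

where $e\ge0$ is $C\varepsilon'$-small. Put $m=\min\{\varepsilon,\gamma/(2K)\}$, and choose $\varepsilon'\le\varepsilon/2$ with $C\varepsilon'<m$.

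Since $\mathcal S\subseteq\operatorname{Int}\mathcal X$, the solution can leave $\mathcal S$ only after some $\psi$ reaches zero. The first one to do so falls from $m$ to $0$ over an interval $I$ on which $0\le\psi\le m$. Integration gives

$$-m\ge\tfrac\gamma2|I|-C\varepsilon'(|I|+1)>-m,$$

a contradiction. $\square$

The same tools apply to laws with no convex structure.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $L\ge1$ and $\varepsilon\in(0,1)$. Every $L$-Lipschitz law is emulated by a one-hop law with accuracy $\varepsilon$ and cost at most $(2L/\varepsilon)^{Cn}$, where $C$ depends only on $K$.*

*Proof.* Interpolate $k$ multilinearly on a grid $x^1,\dots,x^F$ of spacing at most $\varepsilon/(4KL)$, with $F\le(2L/\varepsilon)^{Cn}$. Each interpolation weight is a product of one-variable hat functions. Replace each factor by its maximum with $\varepsilon/(4K^2F)$. This changes each weight by at most that amount. Taking logarithms of the factors, we obtain

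$$Z(t,x)=\sum_{m=1}^Fk(t,x^m)\exp\Big(\sum_{j\in[n]}\omega_{mj}(x_j)\Big),\qquad|\Pi Z-k|\le\varepsilon/2,$$

with $\omega_{mj}\le0$. All constants here, and $2KF$, are at most $P=(2L/\varepsilon)^{Cn}$. It suffices to emulate $\Pi Z$ at polynomial cost.

We regard the coordinates of $Z_i$ as signals of node $i$ and remove them in stages. In one stage, take a set of clients at pairwise distance at least three. For each client $i$, choose one coordinate, still written $Z_i$, and a neighboring host $a$. Apply Lemma 3 to the current law and the equation $T_a=\lambda_a-Z_i$, obtaining a tolerance $\rho$.

The host will receive the terms of $Z_i$ one after another. For $1/\sigma\in\mathbb N$, let $\iota_1(t),\dots,\iota_F(t)$ be a partition of unity of period $\sigma$, with Lipschitz constants $O(F/\sigma^2)$. Choose it so that each $\iota_m$ equals one on a fraction $(1-\sigma)/F$ of the period. Set

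$$z(t,x)=\sum_{j\in[n]}\sum_m\iota_m(t)\,\omega_{mj}(x_j),\qquad y_i=Fe^{z}\sum_m\iota_m(t)\,k_i(t,x^m),$$

using the chosen coordinate of $k_i$.

Along any motion, $k_i(t,x^m)$ and $\omega_{mj}(x_j)$ change by at most $P^C\sigma$ in one period. The mean of $y_i-Z_i$ over a period therefore has magnitude at most $P^C\sigma$. Also, $|y_i-Z_i|\le2KF$. For an inverse-polynomial $\sigma$, the difference is weakly $\rho$-small.

By Lemma 3, the host may use $v_a=\ell_a-y_i$, and the client may use $\ell_a$ in place of $Z_i$. Lemma 2 then makes $\ell_a$ private to the host, which computes it from its existing arguments. This stage has removed the chosen coordinates. Apart from one-hop states, it has introduced only the argument $z$.

After a bounded number of stages, node $i$ uses only $(t,\mathbf x_i)$ and a bounded number of sums of the form $z=\sum_j\omega_j(t,x_j)$. Let $\mathsf L$ be the Laplacian of $\mathcal G$, whose second eigenvalue is at least $n^{-2}$. For each sum, consider the local monotone equation

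$$(\vartheta I+\mathsf L)\lambda-\vartheta n\,\omega=0 .$$

Every component of its solution is within $\vartheta n^3\|\omega\|$ of $z$. Choose $\vartheta$ inverse-polynomial, replace $z$ by $\lambda_i^*$ at node $i$, and apply Theorem 1. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, some law is robustly safe from $\mathcal S_0$ if and only if some one-hop law is.*

*Proof.* Let $k$ be robustly safe with constant $\rho$, and let $\kappa$ emulate it with accuracy $\varepsilon$ and cost $Q$. Consider a solution under $\kappa$ from $\mathcal S_0$ with $|d|\le1/Q$, up to the first time its distance from the complement of $\mathcal C$ equals $\rho/2$.

The error $e=g(x)(u-k)+d$ is $(K+1)\varepsilon$-small. Hence the solution of $\dot z=-z+e$ with $z(0)=0$ satisfies $|z|\le2(K+1)\varepsilon$. With $\Phi=f+gk$, the function $\tilde x=x-z$ obeys

$$\dot{\tilde x}=\Phi(t,\tilde x)+\tilde d,\qquad|\tilde d|\le(1+\operatorname{Lip}\Phi)|z| .$$

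For small $\varepsilon$, we have $|\tilde d|\le\rho$ and $|z|<\rho/2$. Then $\tilde x$ stays at distance at least $\rho$ from the complement of $\mathcal C$, so the stopping time is never reached. The converse is immediate. $\square$

### 4.3 Limits of One-Hop Feedback

A one-hop law *tracks $k$ at resolution $\nu$* if every motion it generates, with $d=0$ and state readings in error by at most $\nu$, $\varepsilon$-follows $k$. An emulation of cost $Q$ tracks at resolution $Q^{-2}$. Part (b) below is a metric entropy argument in the manner of [17], and part (c) adapts Brockett's obstruction [18].

**Theorem 4.** *In (a) and (b), let $\mathcal G$ be a path, with $\dot x_i=u_i$ and $\mathcal X_i=\mathcal U_i=[-1,1]$.*

*(a) Let $n\ge3$ and $\varepsilon<1/20$. Tracking the law $k_n=x_1$, $k_i=0$ for $i<n$, requires $\nu<1/(4(n-2))$.*

*(b) Let $n\ge40$ and $\varepsilon\le10^{-4}$. Some 1-Lipschitz law cannot be tracked at resolution $\varepsilon^{n/40}$.*

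*(c) For each $n\ge3$, there are a linear network on the $n$-node path, satisfying Assumptions 1 and 2 for some $K$, a time-invariant law $k$, and $\varepsilon>0$ with the following property. No time-invariant law with $\kappa_1$ independent of $x_n$ emulates $k$ with accuracy $\varepsilon$, at any cost.*

The law in (a) is covered by Theorem 1, with $T_1=\lambda_1-x_1$, $T_i=\lambda_i-\lambda_{i-1}$ and $L=2n$. Thus the order $\log n$ in the number of bits is optimal for that theorem. Part (b) shows the same for the order $n\log(1/\varepsilon)$ in Theorem 3.

*Proof.* (a) Start from $(\pm\frac12,0,\dots,0)$ and delay all readings by $\nu$, holding them at their initial values until time $\nu$. The reading errors are at most $\nu$. By induction, node $j\ge2$ has the same trajectory in both runs until time $(j-2)\nu$.

On $[0,\frac14]$, the integrals of $k_n$ in the two runs are at least $\frac1{16}$ and at most $-\frac1{16}$. Since $\frac54\varepsilon<\frac1{16}$, the two values of $x_n(\frac14)$ differ. Hence $(n-2)\nu<\frac14$.

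(b) Put $\nu=\varepsilon^{n/40}\le\varepsilon$ and $t_1=\sqrt\varepsilon$. A grid of spacing $10\sqrt\varepsilon$ in $[-\frac12,\frac12]^n$ has at least $\varepsilon^{-n/4}$ points. Every assignment of the values $0$ and $10\sqrt\varepsilon$ to these points extends to the first component of a 1-Lipschitz time-invariant law. Suppose all these laws can be tracked.

Divide $[0,t_1]$ into at most $10/\nu$ windows of length at most $\nu/4$. Fix a grid of at most $10/\nu$ readings in $[-1,1]$, with spacing at most $\nu/4$. For a one-hop law $\kappa$, tabulate the average of each $\kappa_i$ over each window, at each fixed tuple of grid readings. Round the entries to the same grid. There are at most $(10/\nu)^{n(10/\nu)^4}$ possible tables.

A table and an initial state define a simulated trajectory. At the start of each window, we round the simulated state and move with the tabulated velocity. Now feed these rounded states to $\kappa$ as its readings. The resulting true trajectory is within $t_1\nu/4$ of the simulation at the window endpoints, so all reading errors are at most $\nu$.

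The table therefore determines $k_1(x(0))$ to within $t_1+2\varepsilon/t_1+\nu/4<5\sqrt\varepsilon$. Different assignments have different tables, and so $n(10/\nu)^5\ge\varepsilon^{-n/4}$. This says that $10^5n\ge\varepsilon^{-n/8}\ge10^{n/2}$, which is false for $n\ge40$.

(c) Give node $j$ the states $q_{j,1},\dots,q_{j,j}$, with

$$\dot q_{j,a}=q_{j-1,a}\quad(a<j),\qquad\dot q_{j,j}=u_j ,$$

and let all states and inputs range over $[-1,1]$. The network consists of $n$ chains of integrators. It therefore has a stabilizing linear feedback, which we saturate to obtain $k$.

Take strictly nested sublevel sets $S_0\subset S_1\subset S_2$ of a quadratic Lyapunov function, with $S_1$ open and the other two compact neighborhoods of the origin. Choose them inside $\operatorname{Int}\mathcal X$ and inside the unsaturated region. By the change of variables in Corollary 1, there are $\varepsilon,t_1>0$ such that every motion from $S_1$ that $\varepsilon$-follows $k$ stays in $S_2$ and lies in $S_0$ from time $t_1$ on.

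We use Horn's theorem [19]. Let $S_0\subset S_1\subset S_2$ be convex, with $S_0,S_2$ compact and $S_1$ relatively open in $S_2$. A continuous map $G$ defined on $S_2$ has a fixed point in $S_0$ if, for some $m$, $G^j(S_1)\subseteq S_2$ for $1\le j<m$ and $G^j(S_1)\subseteq S_0$ for $m\le j<2m$.

Suppose $\kappa$ emulates $k$ with cost $Q$. Add a constant disturbance $b$, with $|b|\le1/Q$, to $\dot q_{1,1}$. For all large $m$, the time-$t_1/m$ map of the closed loop has a fixed point in $S_0$. A limit point of these fixed points is an equilibrium. At any equilibrium, all states of nodes $1,\dots,n-1$ vanish, so $\kappa_1(0)+b=0$. This cannot hold for two values of $b$. $\square$

## 5 Application: Networked SIS

We use the SIS rates and input bounds of [1] on a ring with an even number $n\ge6$ of nodes:

$$\dot x_i=-(0.3+u_i)x_i+(1-x_i)(0.5x_i+0.25x_{i-1}+0.25x_{i+1}),\qquad u_i\in[0,0.75].$$

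Odd nodes require $x_i\le0.1$, even nodes require $x_i\le0.18$, and the nominal input is zero. The odd nodes need help. If $x_i=0.1$ and both neighbors are at $0.18$, then $\dot x_i\ge0.021$ for every admissible $u_i$.

Besides these thresholds, we give each odd node the collaborative barrier $0.26-x_{i-1}-x_{i+1}$. Consecutive collaborative conditions share an input, so (2) is coupled around the entire ring. Because treatment has no effect at $x_i=0$, we also impose the barrier $x_i-0.001$ and take $\mathcal X_i=[0.0005,1]$. Assumption 2 then holds with $\xi_i=x_i$, $u_i^+=0$ and $u_i^-=0.75$.

To verify Assumption 3, consider $u_i=0.75\operatorname{sat}(1000x_i-1)$, for which $u_ix_i\ge0.75x_i-0.0015$. On $\mathcal S$, this input gives the following bounds.

| Active constraint | Derivative |
|---|---|
| $x_i=0.1$, $i$ odd | $\dot x_i\le-0.105+0.9(0.05+0.065)=-0.0015$ |
| $x_i=0.18$, $i$ even | $\dot x_i\le-0.189+0.82(0.09+0.05)=-0.0742$ |
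| $x_{i-1}+x_{i+1}=0.26$, $i$ odd | $\dot x_{i-1}+\dot x_{i+1}\le-0.55(0.26)+0.003+0.1=-0.04$ |
| $x_i=0.001$ | $\dot x_i\ge0.001(0.4995-0.3)>0$ |

Each bound involves at most five coordinates and only the constraints among them. By compactness, Assumption 3 holds with $\alpha$, $\gamma$ and $K$ independent of $n$.

Theorem 2 now gives a periodic treatment rule in which each community observes only its own prevalence and that of its two neighbors, to $O(\log(n/\varepsilon))$ bits. From every initial state with barrier values at least $\varepsilon$, all thresholds hold for all time. In the sense of Definition 1, the treatment is within $\varepsilon$ of the one chosen by a central planner solving (2).

## 6 Conclusion

Under Assumptions 1–3, a connected network with a common clock can approximate its centralized safety filter without messages or controller memory. One-hop sensing of logarithmic precision suffices, and the original input bounds are respected. Arbitrary Lipschitz laws can also be approximated, with a number of bits that is necessarily linear in the network size in the worst case.

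The construction requires an actuator at every node, and it tolerates only model errors and noise below the stated thresholds. Reducing its exponents, and determining what remains possible at a fixed noise level, are open problems.
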